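# Wait Delay of Parallel ARQ and HARQ: A log³ᐟ² Lower Bound That ARQ Attains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay models for 5G links with parallel ARQ/HARQ processes bound the wait before a packet's first transmission by the wait under immediate feedback. This work determines how far the mean of that bound can be improved. We consider Bernoulli arrivals, an unlimited buffer, a load $1-\varepsilon\ge 1/2$, and non-increasing packet error rates with $\bar m\ge2$ attempts per packet on average. Immediate feedback then gives a mean wait of order $\bar m/\varepsilon$. We prove that, at every round-trip time, the true mean wait is at least of order $\varepsilon^{-1}\log^{3/2}\min(\bar m,1/\varepsilon)$. Persistent ARQ attains this order once the round-trip time exceeds a constant multiple of $\varepsilon^{-2}\log\bar m$ slots. The largest possible improvement is therefore a factor of order $\bar m/\log^{3/2}\min(\bar m,1/\varepsilon)$. For ARQ sufficiently close to full load, the lower bound extends to all stationary arrivals that are independent of the channel, including periodic ones.

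## I. Introduction

A 5G transmitter learns the outcome of a transmission only after the receiver has decoded it and the feedback has returned. To use the slots within this round-trip time (RTT), automatic repeat request (ARQ) and hybrid ARQ (HARQ) run several processes in parallel. The delay of a packet then consists of a wait for its first transmission and a service delay. The service delay follows directly from the packet error rates (PER). The wait is harder to analyse, because it depends on the pattern of all unacknowledged transmissions.

Moothedath, Seo, Petreska, Kloiber and Gross [1] evaluate the delay violation probability (DVP) of such a link by combining the exact service delay with the wait under immediate feedback (IF). They find this accurate in simulations and attribute it to the wait depending little on the feedback latency. In this work, we ask how much smaller the true mean wait can be, and we answer up to universal constants.

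### A. Related Work

Konheim [2] and Anagnostou and Protonotarios [3] analysed the selective-repeat ARQ queue exactly, and Badia et al. [4] treated Markov channels. The state spaces of these analyses grow exponentially with the RTT. The usual simplification is the ideal selective-repeat approximation [3], [5], which removes the dependence on earlier transmissions. Seo et al. [6] extend the IF treatment of [1] to periodic control signalling. To our knowledge, none of these works gives the order of the mean wait at long RTTs.

The closest mathematical results concern matching and hashing. For $n$ random signed points in a square, the largest surplus under a monotone path has order $\sqrt n\log^{3/4}n$. This is the up-right matching theorem of Shor [7] and Leighton and Shor [8]; see also [9]. Bender, Kuszmaul and Kuszmaul [10] used such paths as certificates for the cost of linear probing. Braverman and Kuszmaul [11] then obtained the tight cost $\Theta(x\log^{3/2}x)$ at load $1-1/x$ for tables that are periodically rebuilt. We take the path certificates and the source of the exponent from these works.

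A link with parallel retransmissions resembles a table that is never rebuilt and whose entries never move, a setting studied experimentally by Sanders [12]. The analyses in [10], [11] cover the window between two rebuilds. Here, the upper bound must control the entire past of a queue, including busy periods longer than one RTT. The lower bound must handle HARQ service times, which are not memoryless.

### B. Contributions

Let $R$ be the RTT in slots, $\bar m\ge2$ the mean number of attempts, and $1-\varepsilon\ge1/2$ the load. Write $\ell=\log_2\min(\bar m,1/\varepsilon)$. Our contributions are as follows.

1. For persistent ARQ with Bernoulli arrivals, we prove that the mean wait is at most $\frac C\varepsilon\big(\ell^{3/2}+\bar m e^{-cR\varepsilon^2}\big)$, for universal constants $c,C>0$ (Theorem 1).
2. For ARQ and for every HARQ scheme with non-increasing PER, again with Bernoulli arrivals, we prove that it is at least $\frac c\varepsilon\big(\ell^{3/2}+\bar m e^{-CR\varepsilon^2}\big)$ (Theorem 2).
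3. For ARQ with small $\varepsilon$, we show that no stationary arrival pattern independent of the channel avoids the term $\ell^{3/2}/\varepsilon$ (Theorem 3).
4. We deduce that the IF mean exceeds the true mean by a factor of order at most $\bar m/\ell^{3/2}$, and that this order is attained (Corollary 1).

Section II gives the model and the geometric estimate used throughout. Sections III and IV prove the upper and lower bounds. Each first relates the queue to monotone paths and then bounds the wait. Section V compares the results with existing models, and Section VI concludes.

## II. System Model and Problem Statement

### A. System Model

We use the delay model of [1], with no limit on the buffer or on the number of processes. A packet arrives at the start of each slot independently with probability $f$. A slot carries at most one transmission. With decoding delay $\zeta$ and feedback delay $\delta$, a packet that fails in slot $t$ is retransmitted in slot $t+R$, where $R=1+\zeta+\delta$. Any slot not taken by a retransmission goes to the oldest waiting packet.

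Packets make independent numbers of attempts, distributed as $X$. For HARQ with PERs $p_1\ge\dots\ge p_M$ and at most $M$ attempts, $\mathbb P(X>j)=p_1\cdots p_j$ for $j<M$. For persistent ARQ, $\mathbb P(X>j)=p^j$ for all $j$. Put $\bar m=\mathbb E X$. Since the PERs do not increase,
$$
\mathbb E[X-j\mid X>j]\le\bar m. \tag{1}
$$

Let $A_t$, $Z_t$ and $B_t$ indicate that slot $t$ contains an arrival, a first transmission and any transmission, respectively. The number of packets waiting at the end of the slot satisfies
$$
Q_t=Q_{t-1}+A_t-Z_t. \tag{2}
$$

The load is $\rho=f\bar m=1-\varepsilon$. Throughout, we assume
$$
\bar m\ge2,\qquad \tfrac12\le\rho<1. \tag{3}
$$
While the queue is non-empty, the expected number of outstanding transmissions has drift $-\varepsilon$. Foster's criterion therefore gives a steady state, which we use for all $t\in\mathbb Z$. In it, $\mathbb EZ_t=f$ and $\mathbb EB_t=\rho$.

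We write $\log$ for the base-2 logarithm and set $\ell=\log\min(\bar m,1/\varepsilon)$, so that $1\le\ell^{3/2}\le\bar m$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### B. Problem Statement

The wait $D_{\rm w}$ is the number of slots from a packet's arrival to its first transmission. By Little's law,
$$
\mathbb ED_{\rm w}=\mathbb EQ/f,\qquad\text{so}\qquad \bar m\,\mathbb EQ\le\mathbb ED_{\rm w}\le2\bar m\,\mathbb EQ. \tag{4}
$$
With delay targets measured in slots, $\mathbb ED_{\rm w}$ is also the area between the DVP curve and the DVP curve of the service delay alone.

The IF model is the case $R=1$. It is a Geo/G/1 queue with mean wait
$$
W_{\rm IF}=\frac{f\,\mathbb E[X(X-1)]}{2\varepsilon}\in\left[\frac{\rho(\bar m-1)}{2\varepsilon},\ \frac{\rho(\bar m-1)}{\varepsilon}\right], \tag{5}
$$
where the two ends follow from Jensen's inequality and (1). For ARQ, $W_{\rm IF}$ is the sum over $j\ge0$ of the bound on $\mathbb P(D_{\rm w}>j)$ in [1, Lemma 2]. Our goal is to find how large $W_{\rm IF}/\mathbb ED_{\rm w}$ can be.

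### Warm-up: Staircase Sums

Place slot $x+kR$ in column $x$ and row $k$ of an array. A packet then waits along a row and is retransmitted along a column. In an array with $L$ columns and $h$ rows, a *staircase* is a set
$$
\{(x,k):0\le k<h,\ 0\le x<x_k\},\qquad 0\le x_0\le\dots\le x_{h-1}\le L.
$$

Say that a random variable $\xi$ has *size* $\theta$ if
$$
\mathbb E\xi=0,\qquad|\xi|\le2,\qquad\mathbb E|\xi|\le4\theta,\qquad\mathbb E\xi^2\ge\theta/2.
$$
A sum $Y$ of $\nu\ge1/\theta$ independent copies has $\mathbb EY^2\ge\theta\nu/2$ and $\mathbb EY^4\le C(\theta\nu)^2$. Hölder's inequality gives
$$
\mathbb EY^+=\tfrac12\mathbb E|Y|\ge c\sqrt{\theta\nu}. \tag{6}
$$
We also use the standard bound
$$
\mathbb E\max_iY_i\le\lambda^{-1}\ln\sum_i\mathbb Ee^{\lambda Y_i},\qquad\lambda>0. \tag{7}
$$

The next lemma is a lattice form of the up-right matching theorem. We prove it because we need its dependence on the number of rows. Part (a) follows the multiscale method of [8], [9]. Part (b) follows the construction in [11], whose antecedent is [7].

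**Lemma 1.** *Fill the array with i.i.d. entries of size $\theta$, where $\theta h\le2$. Let $n=\theta Lh$, and let $\Delta$ be the largest sum over a staircase. Then:*

*(a) $\mathbb E\Delta\le C\sqrt n\,\log^{3/4}(2\min(h,L))$.*

*(b) If $n\ge1$, then $\mathbb E\Delta\ge c\sqrt n\,\log^{3/4}(2\min(h,n))$.*

*Proof of (a).* If $n<1$, then $\mathbb E\Delta\le4n\le4\sqrt n$. Assume $n\ge1$.

*Step 1: reduction to a square array.* Let $N$ be the least power of two that is at least $\min(h,\sqrt n)$, and let $s=\sqrt n/N\ge1/2$. Note that $N\le2h$ and $N\le4L$. Pad the array with zeros and cut it into $N\times N$ cells, each with $\lceil L/N\rceil$ columns and $\lceil h/N\rceil$ rows. A cell has at most $15s^2/\theta$ entries. Since $\mathbb Ee^{\lambda\xi}\le e^{C\theta\lambda^2}$ for $|\lambda|\le2$, a cell sum divided by $s$, denoted $\eta$, satisfies
$$
\mathbb Ee^{\lambda\eta}\le e^{C\lambda^2},\qquad|\lambda|\le1. \tag{8}
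$$

The largest staircase sum $Y\ge0$ inside one cell satisfies $\mathbb Ee^{Y/s}\le C$. If $N\ge h$, the cell is a single row and this follows from Doob's inequality. Otherwise $s\le1$, and it follows from $Y\le\sum|\xi|$ and $\mathbb Ee^{2|\xi|}\le e^{C\theta}$.

A staircase consists of a staircase of whole cells and of pieces in the cells cut by its boundary. The cut cells lie on one of at most $4^N$ monotone chains of $2N-1$ cells. By (7) with $\lambda=1/s$, the largest total of the pieces has mean at most $CNs=C\sqrt n$. It remains to bound the expected largest staircase sum of the variables $\eta$ by $CNJ^{3/4}$, where $J=\log(2N)$.

*Step 2: approximation of the boundary.* Use the coordinates $(x+k,x-k)$ on the array of cells. Cell centres become integer points. A staircase becomes the set of centres below the graph of a function $\phi$ on $[0,2N]$, with slopes $\pm1$ and $\phi(0)=\phi(2N)=0$. There are at most $4^N$ such functions. For any function $\psi$, let $F(\psi)$ be the sum of $\eta$ over the centres strictly below its graph.

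For $0\le j\le J$, let $\phi_j$ interpolate $\phi$ linearly between the multiples of $b_j=2^{J-j}$, which we call the nodes of level $j$. Let $a_j$ be the average of $|\phi_j'-\phi_{j-1}'|$ over $[0,2N]$. These differences of derivatives are orthogonal, so $\sum_ja_j^2\le1$ and $\sum_ja_j\le\sqrt J$. The sum of $|\phi_j-\phi_{j-1}|$ over the nodes of level $j$ equals $Na_j$.

Put $\alpha=J^{-1/2}$. Obtain $\psi_j$ from $\phi_j$ by rounding its node values down to multiples of $\alpha b_j$. Thus $\psi_0=0$. At each interior node of level $j$, we have $\psi_j-\psi_{j-1}=\kappa\alpha b_j$ for an integer $\kappa$ with
$$
|\kappa|\le3+|\phi_j-\phi_{j-1}|/(\alpha b_j).
$$
Let $r_j$ be the sum of $1+|\kappa|$ over these nodes. Then $r_j\le4\cdot2^j(1+a_j/\alpha)$, and hence
$$
\sum_{j=1}^Jb_jr_j\le16NJ. \tag{9}
$$
Counting along each integer vertical line shows that at most $\nu_j=2N+\alpha b_j^2r_j$ centres lie between $\psi_{j-1}$ and $\psi_j$.

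*Step 3: summation over levels.* Let $\lambda_j=1/(\sqrt\alpha\,b_j)$, and let $j_*$ be the last level with $\lambda_j\le1$. The integers $\kappa$ up to level $j$ determine $\psi_{j-1}$ and $\psi_j$. Since $\sum_{\kappa\in\mathbb Z}e^{-1-|\kappa|}<1$, the weights $e^{-(r_1+\dots+r_j)}$ of all choices of these integers sum to at most one. For $1\le j\le j_*$, (7) and (8) therefore give
$$
\mathbb E\max_\phi\left[F(\psi_j)-F(\psi_{j-1})-C\lambda_j\nu_j-\frac{r_1+\dots+r_j}{\lambda_j}\right]\le0.
$$
For every $\phi$, the subtracted terms sum over $j\le j_*$ to at most
$$
CN+C\sqrt\alpha\sum_jb_jr_j\le CNJ^{3/4},
$$
by (9).

Finally, $|\phi-\psi_{j_*}|\le2b_{j_*}\le4J^{1/4}$, so at most $CNJ^{1/4}$ centres lie between these two graphs. Applying (7) with $\lambda=1$ gives $\mathbb E\max_\phi[F(\phi)-F(\psi_{j_*})]\le CNJ^{1/4}$. As $\mathbb EF(\psi_0)=0$, part (a) follows.

*Proof of (b).* Now let $N=\min(h,n)$, so that $L\ge N/2$. If $N$ is below a fixed constant, choose between the empty and the full staircase and use (6). Otherwise, put
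$$
J=\lfloor(\log N)/16\rfloor,\qquad\alpha=\frac1{4\sqrt J},\qquad b_j=16^{1-j}.
$$
Place entry $(x,k)$ at $(u,v)=\big((k+\tfrac12)/h,\ (x+\tfrac12)/L\big)$. An increasing function $\psi$ defines the staircase $\{v<\psi(u)\}$.

Start with $\psi_0(u)=u$. At step $j=1,\dots,J$, split $[0,1)$ into intervals of length $b_j$. The function $\psi_{j-1}$ is linear on each of them. Call an interval *active* if the slope there lies in $[1/2,3/2]$. Its *test region* consists of the entries with $u$ in the middle half of the interval and $|v-\psi_{j-1}(u)|<\alpha b_j/8$.

If the sum over the test region is positive, add to $\psi_{j-1}$ the tent on that interval with slopes $\pm\alpha$. Otherwise, subtract the tent. Inactive intervals are left unchanged. Either choice gives an increasing function from $0$ to $1$, so the test regions lie inside the unit square.

On the middle half, the tent has height at least $\alpha b_j/4$. All later curves and test regions stay within $\sum_{i>j}\alpha b_i/2\le\alpha b_j/30$ of $\psi_j$. Hence the test regions are disjoint, and the final staircase contains a test region exactly when its sum is positive. Entries that have not been tested remain i.i.d. and centred given the tested ones.

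Since $b_j\ge N^{-1/4}$ and $N$ is large, a test region has at least $Lh\alpha b_j^2/32\ge1/\theta$ entries. By (6), it contributes at least $cb_j\sqrt{n\alpha}$ in conditional expectation.

Given all decisions, the slope at a uniformly random $u$ is a martingale in $j$ with steps of magnitude at most $\alpha$. Its variance is at most $J\alpha^2=1/16$. By Chebyshev's inequality, the active intervals have total length at least $3/4$ at every step. The expected staircase sum is therefore at least $cJ\sqrt{n\alpha}\ge c\sqrt n\,J^{3/4}$. ∎

## III. ARQ: An Upper Bound for Every RTT

Consider persistent ARQ, and write $q=1-p=1/\bar m\le1/2$. We first bound the queue by a discounted staircase sum and then estimate that sum.

### A. Queueing Model

If slot $t-R$ carried a transmission, let $G_t$ indicate its success. If that slot was idle, let $G_t$ be an independent dummy Bernoulli($q$) variable. Then $(A_t)$ and $(G_t)$ are independent i.i.d. sequences, and
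$$
Z_t=B_t-(1-G_t)B_{t-R}. \tag{10}
$$
In particular, $Q_t\le(Q_{t-1}+A_t-G_t)^+$. Equality in this recursion defines the IF chain of [1, Lemma 1], whose mean is $fp/(1-f-p)$. Hence
$$
\mathbb ED_{\rm w}\le\bar m/\varepsilon. \tag{11}
$$
This comparison ignores that an idle slot causes no retransmission. The next lemma keeps that effect.

**Lemma 2.** *For every integer $H\ge1$,*
$$
(1-p^H)\,\bar m\,\mathbb EQ\le\mathbb E\sup_{0\le x_0\le\dots\le x_{H-1}}\ \sum_{k<H}p^k\sum_{0\le x<x_k}(A-G)_{-x-kR}. \tag{12}
$$

*Proof.* Let $I_t=1-B_t$. Let $G'_t$ equal $G_t$ if $B_{t-R}=1$, and $q$ otherwise. By (2) and (10),
$$
Q_t-Q_{t-1}=A_t-G_t'+I_t-pI_{t-R}. \tag{13}
$$
Set $x_{-1}=0$, and let $x_k$ be the least $x\ge x_{k-1}$ with $Q_{-x-kR}=0$. These numbers are finite almost surely. Put $Y_k=\sum_{x<x_k}I_{-x-kR}$.

For $x_{k-1}\le x<x_k$, slot $-x-kR$ ends with a non-empty queue and is therefore busy. It follows that
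$$
Y_0=0,\qquad Y_{k+1}=\sum_{x<x_k}I_{-x-(k+1)R}.
$$
Summing (13) over the slots $-x-kR$ with $0\le x<x_k$ gives
$$
Q_{-kR}=\sum_{x<x_k}(A-G')_{-x-kR}+Y_k-pY_{k+1}.
$$
Multiply by $p^k$ and sum over $k<H$. The terms in $Y$ telescope to $-p^HY_H\le0$. This proves (12) with $G'$ in place of $G$.

Conditionally on all arrivals and real transmissions, $G_t$ has mean $G_t'$. The supremum is convex in $G$, so Jensen's inequality completes the proof. ∎

### B. Wait Delay

The variables $\xi_t=A_t-G_t+q\varepsilon$ are i.i.d. of size $q$. Let $K=\lceil\bar m\rceil$. Let $\Delta_L$ be the largest *absolute* staircase sum in the array with $L$ columns, $K$ rows and entries $\xi_{-x-kR}$. It is non-decreasing in $L$. For $L>R$, a slot can occur several times in this array, so Lemma 1 does not apply directly.

We use Talagrand's inequality [13] in the following form, which follows from [14, Theorem 4]. Let $\xi_i$ be independent and centred with $|\xi_i|\le2$. Let $Y$ be the maximum of finitely many sums $|\sum_ia_i\xi_i|$, where $|a_i|\le\mu$ and each $\sum_ia_i\xi_i$ has variance at most $\sigma^2$. Then, for $y>0$,
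$$
\mathbb P(Y\ge2\mathbb EY+y)\le\exp\big(-c\min(y^2/\sigma^2,\ y/\mu)\big). \tag{14}
$$

**Lemma 3.** *For every $L\ge1$,*
$$
\mathbb E\Delta_L\le C\sqrt L\,\log^{3/4}(2\min(K,L))+CL/\sqrt R.
$$

*Proof.* For $L\le R$, apply Lemma 1(a) to $\xi$ and $-\xi$. For larger $L$, monotonicity lets us assume that $L=wR$ with $w$ an integer. Put $\Lambda=\log(2\min(K,R))$ and $w_1=\lceil\Lambda^{3/2}\rceil$, so that $w_1\le C\min(K,R)$.

Suppose that $w\le w_1$. Cut the array into $w$ vertical strips of width $R$. Within one strip, the entries are independent. Also cut it into at most $w$ horizontal bands of at most $\lceil K/w\rceil\le CK/w$ rows. This gives at most $w^2$ boxes. A staircase consists of whole boxes and of pieces in at most $2w$ boxes.

The whole boxes in one strip form a final segment of its rows. By Doob's inequality, the largest absolute sum over such a segment has mean at most $C\sqrt R$. Whole boxes thus contribute at most $Cw\sqrt R$.

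By Lemma 1(a), the largest absolute staircase sum in one box has mean at most $C\sqrt{R/w}\,\Lambda^{3/4}$. Apply (14) with $\mu=1$ and $\sigma^2=CR/w$, noting that $R/w\ge c$. A union bound shows that the maximum over all boxes has mean at most $C\sqrt{R/w}\,(\Lambda^{3/4}+\log2w)$. Multiplying by $2w$ and using $\log2w\le C\sqrt w$, we obtain
$$
\mathbb E\Delta_{wR}\le C\sqrt{wR}\,\Lambda^{3/4}+Cw\sqrt R.
$$

At $w=w_1$, this bound is at most $Cw_1\sqrt R$. For $w>w_1$, cut the array into $\lceil w/w_1\rceil$ strips of width at most $w_1R$. A staircase restricts to a staircase in each strip, so $\mathbb E\Delta_{wR}\le Cw\sqrt R$. ∎

**Lemma 4.** *There is a universal $C_1$ such that, if $R\varepsilon^2\ge C_1$,*
$$
\mathbb E\sup_{L\ge0}\left(\Delta_L-\frac{\varepsilon L}{256}\right)\le\frac C\varepsilon\left(\ell^{3/2}+\bar me^{-cR\varepsilon^2}\right).
$$

*Proof.* Let $L_0=\lceil C_1\ell^{3/2}/\varepsilon^2\rceil$. For $L\ge L_0$, we have
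$$
\log(2\min(K,L))\le3\ell+\log(\varepsilon^2L).
$$
If $C_1$ is large enough, Lemma 3 therefore gives $2\mathbb E\Delta_L\le\varepsilon L/1024$ for all $L\ge L_0$.

By monotonicity, the supremum is at most
$$
\Delta_{L_0}+\sum_{L=2L_0,4L_0,\dots}\left(\Delta_L-\frac{\varepsilon L}{512}\right)^+.
$$
The first term has mean at most $C\ell^{3/2}/\varepsilon$.

In the array for $\Delta_L$, a slot occurs at most $\mu=\min(\lceil L/R\rceil,K)$ times. Each staircase sum has variance at most $8q\mu LK\le16\mu L$. Integrating (14) over $y\ge\varepsilon L/1024$ gives
$$
\mathbb E\left(\Delta_L-\frac{\varepsilon L}{512}\right)^+\le\frac{C\mu}\varepsilon\,e^{-c\varepsilon^2L/\mu}.
$$
The terms with $L\le R$ have $\mu=1$ and sum to at most $C/\varepsilon$. Those with $R<L\le KR$ have $\mu\le2L/R$ and sum to at most $(CK/\varepsilon)e^{-cR\varepsilon^2}$. Those with $L>KR$ have $\mu=K$, and their sum obeys the same bound. ∎

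**Theorem 1.** *For persistent ARQ with Bernoulli arrivals satisfying (3), and for every $R\ge1$,*
$$
\mathbb ED_{\rm w}\le\frac C\varepsilon\left(\ell^{3/2}+\bar m\,e^{-cR\varepsilon^2}\right).
$$

*Proof.* If $R\varepsilon^2<C_1$, the claim follows from (11). Otherwise, take $H$ in Lemma 2 to be a multiple of $K$. Write $A-G=\xi-q\varepsilon$, and call the two parts noise and drift. Group the rows into blocks $i=0,1,\dots$ of $K$ rows each. Let $L_i=x_{(i+1)K-1}$ be the largest width in block $i$.

By summation by parts, the weighted noise in block $i$ is a combination of sums over its initial segments of rows. The coefficients are non-negative and total $p^{iK}$. Each such sum is a difference of two staircase sums. The weighted noise is thus at most $2p^{iK}\Delta^{(i)}_{L_i}$, where the process $(\Delta^{(i)}_L)_L$ is distributed as $(\Delta_L)_L$.

Since $p\ge1/2$, we have $1/8\le p^K\le1/e$. The drift in block $i+1$ therefore has magnitude at least
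$$
q\varepsilon Kp^{(i+2)K}L_i\ge p^{iK}\varepsilon L_i/64.
$$
Assign half of it to block $i$. Every block except the last then contributes at most
$$
2p^{iK}\sup_L\left(\Delta^{(i)}_L-\frac{\varepsilon L}{256}\right).
$$

The last block retains half of its own drift. Apart from its weight, each of its rows is bounded by the supremum of a random walk with bounded steps and negative mean. This supremum has a finite mean that does not depend on $H$, and the weights are at most $p^{H-K}$. The expected contribution of the last block therefore vanishes as $H\to\infty$.

Letting $H\to\infty$ and using $\sum_ip^{iK}\le2$, we get
$$
\bar m\,\mathbb EQ\le4\,\mathbb E\sup_L\left(\Delta_L-\frac{\varepsilon L}{256}\right).
$$
Lemma 4 and (4) complete the proof. ∎

## IV. HARQ: A Lower Bound for Every RTT

We now allow any of the PER profiles of Section II, including persistent ARQ.

### A. Queueing Model

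Under HARQ, the slots freed by departures depend on earlier arrivals and on where those packets were first sent. We handle this dependence by conditioning on the arrivals and inverting a renewal equation.

**Lemma 5.** *Let $\xi_t=f-A_t$. For $L\le R$ and $h\ge1$, let $\Delta$ be the largest staircase sum in the array with $L$ columns, $h$ rows and entries $\xi_{x+kR}$. Then*
$$
\mathbb E\Delta\le h\,\mathbb EQ+\varepsilon L\,(1+h/\bar m), \tag{15}
$$
$$
\mathbb E\Big(\sum_{0\le t<hR}\xi_t\Big)^+\le\mathbb EQ+\varepsilon R\,(1+h/\bar m). \tag{16}
$$

*Proof.* Attach an independent copy $X_t$ of $X$ to each slot, and use it for the packet first sent in that slot, if there is one. Then
$$
B_t=\sum_{j\ge0}Z_{t-jR}\,\mathbf 1\{X_{t-jR}>j\}.
$$
Let $\mathcal A$ be generated by the arrivals in slots $t\ge0$, and put $z_t=\mathbb E[Z_t\mid\mathcal A]-f$. Note that $z_t=0$ for $t<0$. Since $X_t$ is independent of $(Z_t,\mathcal A)$ and $B_t\le1$,
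$$
\sum_{j\ge0}\mathbb P(X>j)\,z_{t-jR}=\mathbb E[B_t\mid\mathcal A]-\rho\le\varepsilon. \tag{17}
$$

Let $u_i$ be the probability that a renewal process with increments distributed as $X$, started at zero, visits $i$. Conditioning on its last visit up to time $k$ gives
$$
\sum_{i=0}^ku_i\,\mathbb P(X>k-i)=1.
$$
By (1), its first epoch after $k$ has mean at most $k+\bar m$. Wald's identity then gives $\sum_{i\le k}u_i\le1+k/\bar m$.

Fix $0\le x<R$ and $k<h$. Multiply (17) at $t=x+(k-i)R$ by $u_i$ and sum over $0\le i\le k$. The result is
$$
\sum_{j=0}^kz_{x+jR}\le\varepsilon\,(1+h/\bar m). \tag{18}
$$

Let $T$ be the complement of a maximising staircase, chosen as a function of the arrivals. It meets each column in an initial segment, to which (18) applies. It meets each row $k$ in a final segment, over which $A-Z$ sums to at most $Q_{L-1+kR}$ by (2). The whole array has expected sum zero, so
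$$
\mathbb E\Delta=\mathbb E\sum_T(A-f)=\mathbb E\sum_T(A-Z)+\mathbb E\sum_Tz.
$$
This proves (15).

For (16), let $T$ consist of all slots $0\le t<hR$ if the sum of $A-f$ over them is positive, and let it be empty otherwise. Then $\sum_T(A-Z)\le Q_{hR-1}$, and (18) applies to the $R$ columns. The claim follows because the positive and negative parts of a centred sum have equal means. ∎

### B. Wait Delay

**Theorem 2.** *For persistent ARQ or HARQ with non-increasing PER, with Bernoulli arrivals satisfying (3), and for every $R\ge1$,*
$$
\mathbb ED_{\rm w}\ge\frac c\varepsilon\left(\ell^{3/2}+\bar m\,e^{-CR\varepsilon^2}\right).
$$

*Proof.* The variables $\xi_t$ of Lemma 5 have size $\theta=f$, and $1/(2\bar m)\le\theta\le1/\bar m$. Let $\beta>0$ be a small universal constant. The constant $c_0$ below does not depend on $\beta$, and we fix $\beta$ so that $c_0\sqrt\beta\ge10\beta$.

*Step 1: short RTT.* Suppose that $R\varepsilon^2<\beta$. Choose $h$ with
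$$
\beta/\varepsilon^2\le\theta hR\le2\beta/\varepsilon^2.
$$
This is possible because $\theta R<\beta/\varepsilon^2$, and it ensures that $\theta hR\ge1$. By (6) and (16),
$$
\mathbb EQ\ge(c_0\sqrt\beta-5\beta)/\varepsilon.
$$
Thus $\mathbb ED_{\rm w}\ge c\bar m/\varepsilon$, which covers both terms of the theorem. In the remaining steps, $R\varepsilon^2\ge\beta$.

*Step 2: the logarithmic term.* Take
$$
L=\lfloor\beta/\varepsilon^2\rfloor\le R,\qquad h=\lceil\bar m/\ell^{3/2}\rceil\le2\bar m/\ell^{3/2}.
$$
Then $\theta h\le2$. If $\varepsilon$ is at most a suitable universal $\varepsilon_0$, we also have
$$
n=\theta Lh\ge\frac{\beta}{4\varepsilon^2\ell^{3/2}}\ge\frac1\varepsilon.
$$
Hence $\log(2\min(h,n))\ge1+\ell-\tfrac32\log\ell\ge\ell/3$. Lemma 1(b) and (15) give
$$
h\,\mathbb EQ\ge(c_0\sqrt\beta-3\beta)/\varepsilon.
$$
By (4), $\mathbb ED_{\rm w}\ge c\ell^{3/2}/\varepsilon$.

If $\varepsilon>\varepsilon_0$, then $\ell^{3/2}/\varepsilon$ is bounded. An arriving packet finds its slot taken by a retransmission with probability $\rho-f\ge1/4$, so the same conclusion holds.

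*Step 3: the exponential term.* Assign attempt counts to packets on arrival. Let $Y$ count the packets that arrive in a slot $t\le0$ and satisfy $t+XR>0$. At the end of slot zero, each of them is waiting or has used one of the last $R$ slots. Hence $Q_0\ge(Y-R)^+$.

The count $Y$ is a sum of independent Bernoulli variables. Their means are at most $f\le\rho/2$ and total $\rho R$. Put $\lambda=8\varepsilon$ and $V=e^{\lambda(Y-R)}$. Concavity of $s\mapsto\ln(1+s(e^\lambda-1))$ gives
$$
\mathbb EV\ge e^{-\lambda R}\left(1+\tfrac\rho2(e^\lambda-1)\right)^{2R}=(\cosh4\varepsilon-\varepsilon\sinh4\varepsilon)^{2R}.
$$
The base on the right equals $1+2\sinh2\varepsilon\,(\sinh2\varepsilon-\varepsilon\cosh2\varepsilon)$. It is at least $1+2\varepsilon^2$, because $\tanh2\varepsilon\ge3\varepsilon/2$ for $\varepsilon\le1/2$. Thus $\mathbb EV\ge1+4\beta$. We also have
$$
\mathbb EV^2\le\exp\big(R(e^{2\lambda}-1-2\lambda)\big)\le e^{CR\varepsilon^2}.
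$$
The Cauchy–Schwarz inequality now gives $\mathbb P(V\ge1+2\beta)\ge4\beta^2e^{-CR\varepsilon^2}$. On this event, $Y-R\ge c/\varepsilon$. Therefore $\mathbb EQ\ge(c/\varepsilon)e^{-CR\varepsilon^2}$, and (4) gives the exponential term. Averaging this bound with that of Step 2 proves the theorem. ∎

### C. Deterministic Arrivals

Theorem 2 uses the randomness of the arrivals, so one might expect periodic traffic to avoid the logarithm. For ARQ, the channel alone produces it. The following result includes deterministic arrivals with a uniformly random phase.

**Theorem 3.** *Consider persistent ARQ with $p\ge1/2$ and any $R\ge1$. Let $(A_t)$ be any stationary arrival sequence of rate $f$ that is independent of the channel. If $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is universal, then in every steady state*
$$
\mathbb ED_{\rm w}\ge c\,\ell^{3/2}/\varepsilon.
$$

*Proof.* We show that (15) and (16) hold for $\xi_t=G_t-q$, which has size $\theta=q$. Taking expectations in (10) gives $\mathbb EB_t=\rho$. Equation (10) also gives $Z_t-G_t\le B_t-B_{t-R}$. The sum of $Z-G$ over any initial segment of column $x$ is therefore at most $1-B_{x-R}$, which has mean $\varepsilon$.

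Let $T$ be the complement of a maximising staircase, chosen as a function of $G$. Adding the row bound for $A-Z$ from Lemma 5 yields
$$
\mathbb E\sum_T(A-G)\le h\,\mathbb EQ+\varepsilon L.
$$
Since $T$ is independent of the arrivals,
$$
\mathbb E\sum_TA=f\,\mathbb E|T|\ge q\,\mathbb E|T|-q\varepsilon Lh.
$$
As $\mathbb E\Delta=\mathbb E\sum_T(q-G)$, this proves (15). Choosing between all $hR$ slots and none proves (16) in the same way.

Steps 1 and 2 of the proof of Theorem 2 now apply. For $\varepsilon\le\varepsilon_0$, they use only these two inequalities, (4), (6) and Lemma 1. ∎

## V. Evaluation

We compare the results analytically with the models in [1].

*Performance Comparison:* Combining (5) with Theorems 1 and 2 answers the question posed in Section II.

**Corollary 1.** *Fix $\bar m$ and $\rho$ satisfying (3), and let the arrivals be Bernoulli. Taking the supremum over all RTTs and all PER profiles of Section II with $\mathbb EX=\bar m$,*
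$$
c\,\frac{\bar m}{\ell^{3/2}}\le\sup\frac{W_{\rm IF}}{\mathbb ED_{\rm w}}\le C\,\frac{\bar m}{\ell^{3/2}}.
$$
*Persistent ARQ attains this order for every $R\ge C\varepsilon^{-2}\log\bar m$.*

*Proof.* By (5), $W_{\rm IF}$ has order $\bar m/\varepsilon$. Theorem 2 gives the upper bound. For the lower bound, take ARQ with $p=1-1/\bar m$. In the stated range of $R$, the term $\bar me^{-cR\varepsilon^2}$ in Theorem 1 is at most one. ∎

In particular, any valid replacement for the tail bound of [1, Lemma 2] must sum to at least $c\ell^{3/2}/\varepsilon$ under (3).

A second natural model is the chain of [1, Fig. 4], which treats retransmissions as independent across slots. With the true retransmission probability $\hat p=\rho-f$, it predicts the mean wait
$$
\frac{\hat p}{1-f-\hat p}=\frac{\rho-f}{\varepsilon}.
$$
One might expect this independence to become accurate as the RTT grows. By Theorem 2, the true mean is at least $c\ell^{3/2}$ times this prediction at every RTT. Thus, as $\bar m$ and $1/\varepsilon$ grow, the two models are wrong for ARQ at long RTTs by unbounded factors in opposite directions.

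*The Effect of the RTT:* Table I summarises Theorems 1 and 2 for ARQ. The transition starts at $R\varepsilon^2\approx1$, which is the Halfin–Whitt scale [15] for $R$ servers. The ratio $\mathbb ED_{\rm w}/W_{\rm IF}$ tends to zero exactly when both $\bar m$ and $R\varepsilon^2$ tend to infinity.

**TABLE I:** Mean wait of persistent ARQ with Bernoulli arrivals under (3).

| RTT | Order of $\mathbb ED_{\rm w}$ |
|---|---|
| $R\le\varepsilon^{-2}$ | $\bar m/\varepsilon$, as under IF |
| Intermediate | $\big(\ell^{3/2}+\bar me^{-\Theta(R\varepsilon^2)}\big)/\varepsilon$ |
| $R\ge C\varepsilon^{-2}\log\bar m$ | $\ell^{3/2}/\varepsilon$ |

*The Effect of the Number of Attempts:* For HARQ with the usual limit $M=4$, Corollary 1 shows that the IF mean cannot be improved by more than a constant factor under (3), whatever the RTT. Large gaps require many attempts per packet, as arises with persistent ARQ at an aggressive coding rate.

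*Limitations:* The constants have not been optimised. Those in the two exponents differ, so the bounds need not match within a constant factor at intermediate RTTs. We prove the upper bound only for persistent ARQ, and a given HARQ profile may have a larger mean wait. Finally, the service delay dominates the wait at long RTTs. The large gaps therefore concern the wait and the buffer occupancy, and they do not imply a comparable relative error in the DVP.

## VI. Conclusion

In this work, we determined how far the immediate-feedback value of the mean wait can be improved on a link with parallel retransmission processes. We assumed Bernoulli arrivals, a load of at least one half, and at least two attempts per packet on average. Every scheme with non-increasing PER then has a mean wait of order at least $\varepsilon^{-1}\log^{3/2}\min(\bar m,1/\varepsilon)$, at every RTT. Persistent ARQ attains this order at long RTTs, and near full load it cannot do better with periodic arrivals. Whether truncated HARQ with incremental redundancy also attains this order remains open.

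## References

[1] V. N. Moothedath, S. Seo, N. Petreska, B. Kloiber, and J. Gross, "Delay analysis of 5G HARQ in the presence of decoding and feedback latencies," arXiv:2502.08789, 2025.

[2] A. G. Konheim, "A queueing analysis of two ARQ protocols," *IEEE Trans. Commun.*, vol. 28, no. 7, 1980.

[3] M. E. Anagnostou and E. N. Protonotarios, "Performance analysis of the selective repeat ARQ protocol," *IEEE Trans. Commun.*, vol. 34, no. 2, 1986.

[4] L. Badia, M. Rossi, and M. Zorzi, "Queueing and delivery analysis of SR ARQ on Markov channels with non-instantaneous feedback," in *Proc. IEEE GLOBECOM*, 2005.

[5] J. G. Kim and M. Krunz, "Delay analysis of selective repeat ARQ for a Markovian source over a wireless channel," *IEEE Trans. Veh. Technol.*, vol. 49, no. 5, 2000.

[6] S. Seo, V. N. Moothedath, N. Mehrnia, N. Petreska, B. Kloiber, and J. Gross, "Delay violation probability modeling for 5G systems with HARQ operation," arXiv:2607.06169, 2026.

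[7] P. W. Shor, "The average-case analysis of some on-line algorithms for bin packing," *Combinatorica*, vol. 6, 1986.

[8] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[9] E. G. Coffman, Jr. and P. W. Shor, "A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound," *SIAM J. Discrete Math.*, vol. 4, 1991.

[10] M. A. Bender, B. C. Kuszmaul, and W. Kuszmaul, "Linear probing revisited: Tombstones mark the death of primary clustering," arXiv:2107.01250, 2021.

[11] M. Braverman and W. Kuszmaul, "Tight analyses of ordered and unordered linear probing," in *Proc. IEEE FOCS*, 2024; arXiv:2501.11582.

[12] P. Sanders, "Hashing with linear probing and referential integrity," arXiv:1808.04602, 2018.

[13] M. Talagrand, "New concentration inequalities in product spaces," *Invent. Math.*, vol. 126, 1996.

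[14] P. Massart, "About the constants in Talagrand's concentration inequalities for empirical processes," *Ann. Probab.*, vol. 28, no. 2, 2000.

[15] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Oper. Res.*, vol. 29, no. 3, 1981.
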